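\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Distributed approachability and consensus:\\ a short proof via random coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a result of Bauso and Notarstefano. Players average their allocations with doubly stochastic weights over a uniformly jointly connected network, with self-weights and link weights bounded away from zero. If their new rewards are bounded and satisfy Blackwell's condition for a compact convex set, then the allocations approach that set and reach consensus, almost surely when the rewards come from games against adversaries. The main simplification is in the consensus part. A single induction, which bounds the total disagreement of each coalition, replaces the convergence theory of products of stochastic matrices. It also gives the worst-case disagreement up to an absolute constant factor.
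\end{abstract}

\section{Introduction}

We revisit the allocation process of Bauso and Notarstefano \cite{BN}, in which each of $n$ players mixes its running allocation with those of its neighbors and then averages in a new reward vector. Their main result is that, under standard assumptions on the network and Blackwell's condition on bounded rewards, the allocations approach a target set and agree asymptotically. We prove it in full, including the adversarial version. Theorems \ref{thm1}--\ref{thm3} below imply the theorems with the same numbers in \cite{BN}.

\noindent{\bf Motivations.}
The difficult part of the result is consensus. In \cite{BN} it is reduced, through a barycenter lemma and a projected linear system, to the uniform exponential stability of unforced averaging, which is quoted from \cite{H}. The shortest complete route we know of in the literature is the classical one, presented in \cite[Sec.~II-A]{NOR}. There one shows by a reachability argument that long products of weight matrices are positive, deduces that they contract the range of a vector, and iterates to get geometric decay. One must then sum the responses to all past rewards. None of these steps is needed here.

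\noindent{\bf Highlights of contributions.}
We show directly that the total disagreement of a coalition $S$ at time $t$ is at most a constant times $|S|(n-|S|)/t$. What $S$ holds after an averaging step is the expectation of what a random coalition, of mean size $|S|$, held before it. One link across the boundary of $S$ makes that size fluctuate, and the concavity of $k(n-k)$ then leaves room for the new rewards. This is the whole proof of consensus (Theorem~\ref{thm2}). It works on the vectors themselves and identifies the barycenter along the way. Its constant is quadratic in $n$, which is optimal, whereas the classical route gives an exponential one.

For approachability we keep Blackwell's computation and shorten what surrounds it. The deterministic case becomes an induction with no preliminary lemma (Theorem~\ref{thm1}). The adversarial case uses no concentration inequality and no martingale convergence theorem (Theorem~\ref{thm3}).

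\noindent{\bf Related literature.}
The one-step estimate behind Theorems \ref{thm1} and \ref{thm3} is due to Blackwell \cite{B56}; see \cite{P} for a survey and for the usual supermartingale argument. Passing to almost sure convergence along the squares is Rajchman's classical device for the strong law of large numbers. Raja and Grammatico \cite{RG} study the process of \cite{BN} through paracontractions. Their convergence theorem concerns a variant with a fixed step size, special rewards and finitely many weight matrices.

The closest quantitative result is that of Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis \cite{NOOT}. They obtain the sharp quadratic convergence time of unforced averaging by sorting the values and adding up the loss of sample variance over cuts. Our variance bound $\alpha/2$ is a form of their Lemma~2, and Section~\ref{example} uses the network of their Proposition~2. The other ingredients also have precedents. Anshelevich, Kempe and Kleinberg \cite{AKK} prove stability of adversarial load balancing by bounding the load of every subset in terms of its size. Concave profiles and random sets of preserved mean size are used for Markov chains by Lov\'asz and Simonovits \cite{LS} and by Morris and Peres \cite{MP}. The potential $k(n-k)$ is standard for the voter model \cite[Ch.~14]{AF}. Our contribution is to combine these ideas into a direct proof for the forced dynamics. No result from these works is assumed.

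Section~\ref{model} describes the process and the assumptions, and Section~\ref{results} states the theorems. Section~\ref{example} shows that the consensus bound is sharp, and Section~\ref{conc} concludes. The proofs are in the Appendix.

\noindent{\bf Notation.}
The Euclidean inner product and norm are $x'y$ and $\|x\|$. For a nonempty closed convex set $X$, the point of $X$ nearest to $x$ is $P_X[x]$, and $d(x)=\dist(x,X)$. The functions $d$ and $d^2$ are convex. A coalition is any subset $S$ of $N=\{1,\ldots,n\}$, and $|S|$ is its size.

\section{Distributed reward allocation algorithm}\label{model}

Player $i\in N$ starts from an arbitrary allocation $\hat x_i(0)\in\real^n$. For $t\ge0$ it forms a space average $w_i(t)$, generates a reward $x_i(t+1)\in\real^n$, and updates by
\begin{equation}\label{dyn}
w_i(t)=\sum_{j=1}^n a^i_j(t)\,\hat x_j(t),\qquad
(t+1)\,\hat x_i(t+1)=t\,w_i(t)+x_i(t+1).
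\end{equation}
The weights $a^i_j(t)\ge0$ form a matrix $A(t)$ with row index $i$. The set of links at time $t$ is $\mathcal E(t)=\{(j,i): a^i_j(t)>0\}$. For $t\ge1$, the barycenter of the rewards and its time average are
\[
x_b(t)=\frac1n\sum_{i=1}^n x_i(t),\qquad
\bar x_b(t)=\frac1t\sum_{\tau=1}^t x_b(\tau).
\]

{\bf Problem.} Given a target set $X$, show that $\dist(\hat x_i(t),X)\to0$ (approachability) and $\hat x_i(t)-\bar x_b(t)\to0$ (consensus) for every player $i$.

\subsection{Motivations}
In a game with transferable utilities, each coalition $S$ has a value $\eta_S$. The core consists of the ways of dividing $\eta_N$ among the players that give each $S$ at least $\eta_S$. It is compact and convex, and it is the target set of interest in \cite{BN}.

\subsection{Main assumptions}

\begin{assumption}\label{as1}
All row and column sums of $A(t)$ equal $1$. For some $\alpha>0$ independent of $t$, every diagonal entry and every nonzero entry of $A(t)$ is at least $\alpha$.
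\end{assumption}

\begin{assumption}\label{as2}
For some integer $Q\ge1$ and every $k\ge0$, the links that occur during the block of times $kQ,\ldots,(k+1)Q-1$ form a strongly connected graph on $N$.
\end{assumption}

\begin{assumption}\label{as3}
The set $X\subset\real^n$ is nonempty, compact and convex.
\end{assumption}

\begin{assumption}\label{as4}
There is $L>0$ such that, for all $i\in N$ and $t\ge0$,
\begin{gather}
\|x_i(t+1)\|\le L,\label{bdd}\\
\big(w_i(t)-P_X[w_i(t)]\big)'\big(x_i(t+1)-P_X[w_i(t)]\big)\le0.\label{bw}
\end{gather}
\end{assumption}

We put $M=L+\max_{y\in X}\|y\|$, which bounds the distance from any reward to any point of $X$. These assumptions are implied by those of \cite{BN}, where $X$ is a nonempty core and the right side of \eqref{bw} is a negative constant.

\section{Main results}\label{results}

\subsection{Approachability and consensus}

The first theorem uses only the row sums in Assumption~\ref{as1}, and no connectivity.

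\begin{theorem}\label{thm1}
Let every $A(t)$ be row-stochastic and let Assumptions \ref{as3} and \ref{as4} hold. Then
\[
\dist(\hat x_i(t),X)\le M/\sqrt t\qquad\text{for all } i\in N,\ t\ge1.
\]
In particular, $\sum_{i}\dist(\hat x_i(t),X)\to0$.
\end{theorem}

By convexity, $w_i(t)$ obeys the same bound, so the left side of \eqref{bw} is at least $-M^2/\sqrt t$. A fixed negative margin therefore cannot hold for all $t$. This is why it matters to allow zero in \eqref{bw}, as is also done in \cite{RG}.

The second theorem holds for arbitrary bounded rewards.

\begin{theorem}\label{thm2}
Let Assumptions \ref{as1} and \ref{as2} and the bound \eqref{bdd} hold, and put $c=4nQL/\alpha$. Then, for every coalition $S$ and every $t\ge1$,
\begin{equation}\label{main}
t\,\Big\|\sum_{i\in S}\big(\hat x_i(t)-\bar x_b(t)\big)\Big\|\le c\,|S|\,(n-|S|).
\end{equation}
In particular, for every $i\in N$,
\begin{equation}\label{rate}
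\|\hat x_i(t)-\bar x_b(t)\|\le\frac{4n(n-1)QL}{\alpha t}\longrightarrow0.
\end{equation}
\end{theorem}

The case $S=N$ says that the barycenter of the allocations equals $\bar x_b(t)$. In \cite{BN} the time average also includes an initial term $x_b(0)$. This changes it by $(x_b(0)-\bar x_b(t))/(t+1)\to0$, so consensus holds with either convention.

\subsection{Adversarial disturbance}

Now player $i$ faces an adversary in a repeated game with finite action sets $S_1,S_2$ and payoff $\phi_i:S_1\times S_2\to\real^n$. The reward $x_i(t+1)$ is the realized payoff of round $t+1$. Given the history $\mathcal F_t$ of all the games through round $t$, the player and its adversary draw their next actions independently. The adversaries' strategies are arbitrary, and the weights $A(t)$ may also depend on $\mathcal F_t$. We extend $\phi_i$ bilinearly to mixed actions.

\begin{assumption}\label{as5}
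All payoffs have norm at most $L$. In round $t+1$, player $i$ uses a mixed action $p$ such that, for every mixed action $q$ of its adversary,
\[
\big(w_i(t)-P_X[w_i(t)]\big)'\big(\phi_i(p,q)-P_X[w_i(t)]\big)\le0.
\]
\end{assumption}

Thus \eqref{bdd} holds on every path, and the left side of \eqref{bw} has nonpositive conditional expectation given $\mathcal F_t$. Nothing else about the games is used.

\begin{theorem}\label{thm3}
Let Assumptions \ref{as1}, \ref{as3} and \ref{as5} hold. Then $\E\sum_i\dist(\hat x_i(t),X)^2\le nM^2/t$ for $t\ge1$, and
\[
\sum_{i=1}^n\dist(\hat x_i(t),X)\to0\qquad\text{with probability }1.
\]
If Assumption~\ref{as2} also holds, then \eqref{rate} holds on every path.
\end{theorem}

\section{Example}\label{example}

We show that \eqref{rate} is sharp up to an absolute constant factor for all $n\ge3$, $Q\ge1$ and $0<\alpha\le1/3$. Place the players on a cycle. When $Q$ divides $t$, each player gives weight $\alpha$ to each of its two neighbors and $1-2\alpha$ to itself. At all other times $A(t)$ is the identity. Fix a vector $u$ of norm $L$ and a compact convex set $X$ containing $\pm u$, and set
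\[
\hat x_i(0)=0,\qquad x_i(t)=\cos(2\pi i/n)\,u.
\]
All allocations and space averages stay in $X$, so Assumptions \ref{as1}--\ref{as4} hold. Also $\bar x_b(t)=0$.

The vector $(\cos(2\pi i/n))_{i\in N}$ is an eigenvector of the cycle matrix, with eigenvalue $\lambda=1-4\alpha\sin^2(\pi/n)\in[0,1)$. Hence $t\,\hat x_i(t)=\beta(t)\cos(2\pi i/n)\,u$ for scalars $\beta(t)$ satisfying $\beta((k+1)Q)=\lambda\beta(kQ)+Q$. Along the multiples of $Q$ we obtain
\[
t\,\|\hat x_n(t)-\bar x_b(t)\|\longrightarrow\frac{QL}{1-\lambda}\ge\frac{n^2QL}{4\pi^2\alpha}.
\]

\section{Conclusions}\label{conc}

Under Assumptions \ref{as1}--\ref{as4}, approachability and consensus each follow from an explicit bound that propagates by induction. For approachability the bound concerns one player at a time. For consensus the induction closes once the bound is stated for all coalitions, and then no analysis of the unforced system is required.

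\begin{thebibliography}{99}

\bibitem{AF} D. Aldous and J. A. Fill, \emph{Reversible Markov Chains and Random Walks on Graphs}, unfinished monograph, 2002.

\bibitem{AKK} E. Anshelevich, D. Kempe, and J. Kleinberg, ``Stability of load balancing algorithms in dynamic adversarial systems,'' \emph{SIAM J. Comput.}, vol.~37, 2008.

\bibitem{BN} D. Bauso and G. Notarstefano, ``Distributed $n$-player approachability and consensus in coalitional games,'' \emph{IEEE Trans. Automat. Control}, vol.~60, pp.~3107--3112, 2015. Our references are to the version arXiv:1310.1874.

\bibitem{B56} D. Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol.~6, pp.~1--8, 1956.

\bibitem{H} J. M. Hendrickx, \emph{Graphs and Networks for the Analysis of Autonomous Agent Systems}, Ph.D. thesis, Universit\'e catholique de Louvain, 2008.

\bibitem{LS} L. Lov\'asz and M. Simonovits, ``The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume,'' in \emph{Proc. 31st IEEE Symp. Foundations of Computer Science}, 1990.

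\bibitem{MP} B. Morris and Y. Peres, ``Evolving sets, mixing and heat kernel bounds,'' \emph{Probab. Theory Related Fields}, vol.~133, 2005.

\bibitem{NOOT} A. Nedi\'c, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Automat. Control}, vol.~54, 2009. Numbering as in arXiv:0711.4179.

\bibitem{NOR} A. Nedi\'c, A. Olshevsky, and M. G. Rabbat, ``Network topology and communication-computation tradeoffs in decentralized optimization,'' \emph{Proc. IEEE}, vol.~106, 2018. arXiv:1709.08765.

\bibitem{P} V. Perchet, ``Approachability, regret and calibration: implications and equivalences,'' \emph{J. Dyn. Games}, vol.~1, 2014. arXiv:1301.2663.

\bibitem{RG} A. A. Raja and S. Grammatico, ``Distributed payoff allocation in coalitional games via time varying paracontractions,'' arXiv:1911.12776, 2019.

\end{thebibliography}

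\section*{Appendix}

\subsection*{Proof of Theorem \ref{thm1}}
Write $y=P_X[w_i(t)]$. Since $y\in X$, \eqref{dyn} gives
\begin{equation}\label{step}
(t+1)\,d(\hat x_i(t+1))\le\big\|\,t\,(w_i(t)-y)+(x_i(t+1)-y)\,\big\|.
\end{equation}
Suppose that $t\,d(\hat x_j(t))\le M\sqrt t$ for all $j$, as is true at $t=0$. By convexity of $d$, also $t\,d(w_i(t))\le M\sqrt t$. The two vectors added in \eqref{step} thus have norms at most $M\sqrt t$ and $M$, and their inner product is nonpositive by \eqref{bw}. Their sum has norm at most $M\sqrt{t+1}$, which completes the induction. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{thm2}}
Put $z_i(t)=t\,(\hat x_i(t)-\bar x_b(t))$, with $z_i(0)=0$, and $z_S=\sum_{i\in S}z_i$. Subtracting $\sum_{\tau=1}^{t+1}x_b(\tau)$ from the update in \eqref{dyn} and summing over $i\in S$ gives
\begin{equation}\label{coal}
z_S(t+1)=\sum_{j=1}^n\theta_j(t)\,z_j(t)+e_S(t+1),\qquad
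\theta_j(t)=\sum_{i\in S}a^i_j(t),
\end{equation}
where $e_S=\sum_{i\in S}(x_i-x_b)$. Each reward has a coefficient in $[-1,1]$ in $e_S$, so $\|e_S\|\le nL$. Double stochasticity gives $0\le\theta_j(t)\le1$ and $\sum_j\theta_j(t)=|S|$.

Say that $S$ is \emph{crossed} at time $t$ if some link of $\mathcal E(t)$ has exactly one end in $S$. If it is not, then $\theta(t)$ is the indicator of $S$, and $z_S$ changes only by $e_S(t+1)$. In particular $z_N=z_\emptyset=0$ at all times, since $e_N=e_\emptyset=0$.

We prove $\|z_S(t)\|\le c|S|(n-|S|)$ for all $S$ by strong induction on $t$. Let $S\ne\emptyset,N$. By Assumption~\ref{as2}, $S$ is crossed in every block. If it is not crossed before time $t$, then $t<Q$ and $\|z_S(t)\|\le nQL\le c$, which suffices. Otherwise let $s<t$ be the last time at which it is crossed, so that $t-s<2Q$.

Form a random coalition $T$ by including each player $j$ independently with probability $\theta_j=\theta_j(s)$. Then $\E|T|=|S|$ and $\E z_T(s)=\sum_j\theta_jz_j(s)$, where the expectation is over $T$ only. By \eqref{coal} at times $s,\ldots,t-1$ and the induction hypothesis at time $s$,
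\begin{align*}
\|z_S(t)\|&\le\|\E z_T(s)\|+2nQL\\
&\le c\,\E\big[|T|(n-|T|)\big]+2nQL\\
&=c\,|S|(n-|S|)-c\Var|T|+2nQL.
\end{align*}
Let $(j,i)$ be a link crossing $S$ at time $s$. One of the weights $a^i_j(s)$, $a^j_j(s)$ is a term of $\theta_j$, and the other is a term of $1-\theta_j=\sum_{k\notin S}a^k_j(s)$. So $\theta_j$ and $1-\theta_j$ are both at least $\alpha$, and one of them is at least $1/2$. Therefore
\[
c\Var|T|\ge c\,\theta_j(1-\theta_j)\ge c\alpha/2=2nQL,
\]
which completes the induction and proves \eqref{main}. Taking $S=\{i\}$ gives \eqref{rate}. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{thm3}}
Let $D(t)=\big(\sum_i d(\hat x_i(t))^2\big)^{1/2}$. By convexity of $d^2$ and double stochasticity,
\begin{equation}\label{jensen}
\sum_i d(w_i(t))^2\le\sum_{i,j}a^i_j(t)\,d(\hat x_j(t))^2=D(t)^2.
\end{equation}
Inequality \eqref{step} uses only \eqref{dyn}, so it holds on every path. Square it, sum over $i$ and take expectations. The cross terms have nonpositive expectation by Assumption~\ref{as5}, so \eqref{jensen} gives
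\[
(t+1)^2\,\E[D(t+1)^2]\le t^2\,\E[D(t)^2]+nM^2.
\]
Hence $\E[D(t)^2]\le nM^2/t$. The series $\sum_{k\ge1}D(k^2)^2$ then has finite expectation, so $D(k^2)\to0$ with probability $1$.

By \eqref{step}, \eqref{jensen} and the triangle inequality, $(t+1)D(t+1)\le tD(t)+\sqrt n\,M$ on every path. For $k^2\le t<(k+1)^2$ we have $t-k^2\le2k$, and therefore
\[
D(t)\le D(k^2)+2\sqrt n\,M/k.
\]
Thus $\sum_i d(\hat x_i(t))\le\sqrt n\,D(t)\to0$ with probability $1$. The last assertion is Theorem~\ref{thm2} applied to each path. \hfill$\blacksquare$

\end{document}
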